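# NestColl: Exponentially Fast Convergence to Throughput-Optimal Allgather on Eulerian Network Fabrics

Claude

*Autonomous unpublished manuscript*

## Abstract

ForestColl shows that allgather meets a cut bound $T^*$ on every Eulerian fabric (equal ingress and egress bandwidth at each node), in the limit of infinitely fine pipelining. With $N$ accelerators and only $s$ synchronous steps, pipelining an optimal set of trees can exceed $T^*$ by a fraction $(N-2)/(s-N+2)$. We present NestColl, a polynomial-time construction that reduces this fraction to at most $8\rho^s$, where $\rho=(N-2)/(N-1)$, for all $N\ge3$ and $s\ge 2N-3$. This is worst-case optimal up to an absolute constant: for each $N\ge4$, some fabric forces a fraction of at least $\rho^s/17$, even with network coding. When each step has a fixed cost, the worst-case overhead therefore grows with the logarithm of the data size instead of its square root. We also show that an uncoded schedule can attain $T^*$ exactly in finitely many steps if and only if every bottleneck cut leaves out just one accelerator. Our model has divisible data, simultaneous use of all links, and switches that only forward and are crossed within a step.

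## 1 Introduction

Large allgather and reduce-scatter operations are limited mainly by link bandwidth. ForestColl, by Zhao et al. [1], determines this limit on every Eulerian topology. The optimal time $T^*$ is set by a bottleneck cut, and a packing of spanning trees attains it.

That theorem treats data as a fluid. A node that must receive a message before forwarding it cannot follow a fluid schedule exactly, and links sit idle while the pipeline fills and drains. Smaller messages shorten the idle periods but require more steps, each with a fixed cost $\alpha$. Zhao et al. exhibit a topology on which no finite number of steps reaches $T^*$. They do not determine how quickly $T^*$ can be approached. Ordinary pipelining has a relative loss that decays as $1/s$, which gives a total overhead proportional to $\sqrt{\alpha T^*}$.

Our key observation is that *in allgather, a node waiting for data to relay has data of its own to send in the meantime.* The substitution wastes nothing if the node's own data is needed on all the downstream links reserved for the missing data. We show that the trees of any packing can be rearranged to have this property, with no change in link loads. The resulting construction, NestColl, and its analysis give three results for synchronous schedules on Eulerian topologies. Write $\rho=(N-2)/(N-1)$.

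1. **Convergence:** For $N\ge3$ and $s\ge2N-3$, an $s$-step allgather with bandwidth time at most $(1+8\rho^s)T^*$ can be computed in polynomial time (Theorem 1). A loss of $\varepsilon\le1/2$ thus needs $O(N\log(1/\varepsilon))$ steps, compared with the $O(N/\varepsilon)$ guarantee of pipelining. Letting $s\to\infty$ recovers the allgather theorem of [1].
2. **Tightness:** For $N\ge4$, the worst-case loss is at least $\rho^s/17$ (Theorem 2). For $T^*\ge\alpha(N-1)$, the two bounds determine the worst-case total runtime to within $5\alpha N$ (Corollary 3).
3. **Exactness:** Without coding, finitely many steps attain $T^*$ precisely when each bottleneck cut leaves out one compute node. On every other topology, the best loss is $2^{-\Theta(s)}$ (Theorem 4).

## 2 Background & Related Work

**Tree-Flow Schedules:** Zhao and Krishnamurthy [2] and ForestColl [1] attain the cut bound by combining Edmonds' branching theorem [11] with edge splitting [12, 13]. Yang [3] extends the bound to unequal shards, gives much faster generation algorithms, and characterizes optimal allreduce bandwidth on several classes of networks. DualColl [4] approximates optimal allreduce packings. These throughput guarantees concern fluid or steady-state transmission. MCCL [5] includes a variant of switch removal that reduces tree depth as a proxy for latency.

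**Step Schedules:** SCCL [6] and BFB [7] charge a fixed cost per synchronous step, plus the transmission time of each step. We use the same accounting. SCCL searches for schedules with a solver, and BFB is bandwidth-optimal on particular families of direct-connect topologies. Shapley [8] synthesizes schedules through multicommodity flow and converts fluid solutions into steps.

The standard way to execute trees of depth $D$ in $s$ steps is to pipeline $s-D+1$ equal chunks, which loses a fraction at most $(D-1)/(s-D+1)$. The depth can be $N-1$. We know of no earlier guarantee for all Eulerian topologies that decays faster than $1/s$.

**Related Work:** Unequal chunk sizes are an old idea, used in store-and-forward pipelines [9] and divisible-load scheduling [10]. There, chunk sizes are adapted to speed differences between stages. Here, every link may be fully loaded. The negative half of Theorem 4 is a quantitative form of the minimality-or-saturation argument of [1, 2]. Our switch removal also follows [1], with a slightly weaker hypothesis. Exchanging arcs between minimum-cost trees and uncrossing by minima and maxima are standard techniques. Our contribution is to combine them into schedules that keep the links busy.

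## 3 Overview of NestColl

**Technical Challenges:** Two natural approaches fail (§6). Steps of equal length can lose a fraction $\Omega(N/s)$, whichever trees are used. Some optimal tree packings also lose $\Omega(N/s)$, whichever step lengths are used. The trees and their timing must therefore be chosen together.

**Overview:** We call a set of trees, one per root, *nested* if everything below a node $u$ in any tree also belongs to the tree rooted at $u$. Every packing has the same link loads as a mixture of nested forests (§5.3). On a nested forest, each step can perform a $1/(N-1)$ fraction of the remaining work on every arc (§5.4). The remaining work shrinks geometrically with no idle time, and a short ordinary pipeline finishes it.

**Limitations:** Our matching bounds concern the worst topology of each size. On a particular topology, shallow trees may do better at moderate $s$. We charge $\alpha$ once per step, regardless of how many peers a node contacts. Our allreduce schedules approach the optimum only on the topologies described in §5.6. Finally, the polynomial-time bound uses the ellipsoid method, and we report no implementation or measurements.

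## 4 Optimality for Step Schedules

A *topology* is a directed graph $G=(V_c\cup V_s,E)$ with compute nodes $V_c$, switches $V_s$, and positive integer bandwidths $b_e$. There are $N\ge3$ compute nodes, all reachable from one another. We write $B^+(S)$ and $B^-(S)$ for the bandwidth leaving and entering a node set $S$. As in [1], topologies are *Eulerian*: $B^+(v)=B^-(v)$ at every node.

Each compute node starts with a shard of size $M/N$ and must obtain all shards. A *cut* is a node set $S$ with $1\le|S\cap V_c|\le N-1$. All shards inside a cut must leave it, so allgather takes time at least

$$T^*=\frac MN\max_S\frac{|S\cap V_c|}{B^+(S)}.\tag{$\star$}$$

A maximizing cut is a *bottleneck cut*.

A *route* is a directed path between two distinct compute nodes whose inner nodes are switches. An *$s$-step schedule* divides the shards into finitely many chunks of arbitrary sizes. It specifies step lengths $\tau_1,\dots,\tau_s\ge0$ and a set of transfers, each moving one chunk along one route in one step. The following must hold.

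- A sender must hold the chunk before the step begins, and it keeps a copy.
- The transfers of step $t$ put at most $b_e\tau_t$ data on each link $e$.
- After step $s$, every compute node holds every chunk.

The *bandwidth time* is $\sum_t\tau_t$. The *loss* is $\sum_t\tau_t/T^*-1$, and the *runtime* is $\alpha s+\sum_t\tau_t$. Throughout,

$$n=N-1,\qquad \rho=1-1/n.$$

**Theorem 1.** *For every topology and all integers $q\ge0$ and $P\ge1$, there is a schedule with $q+P+n-1$ steps and loss at most $\rho^q(n-1)/P$. It can be computed in time polynomial in $q$, $P$ and the encoding length of $G$. In particular, for every $s\ge2N-3$, there is an $s$-step schedule with loss at most*

$$\rho^{\,s-2n+2}<8\rho^s.$$

The case $q=0$ is the ordinary pipelining guarantee.

Our lower bound also covers *coded* schedules on switch-free topologies. In these, shards are bit strings. Each message is a fixed-length string that fits in its step and is an arbitrary function of what its sender knew before that step. All shards must be decoded exactly.

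**Theorem 2.** *Let $N\ge4$. Let $G_N$ be the path $v_1,\dots,v_N$ with bandwidth $\max(i,N-i)$ in each direction between $v_i$ and $v_{i+1}$. Every $s$-step schedule on $G_N$, coded or not, has loss at least $\rho^s/17$.*

**Corollary 3.** *Let $\alpha>0$ and $T^*\ge\alpha n$, and put $\Lambda=\log_{1/\rho}\big(T^*/(\alpha n)\big)$. Every topology has a schedule with runtime at most $T^*+\alpha(\Lambda+3n)$. On $G_N$ with $N\ge4$, every schedule has runtime at least $T^*+\alpha(\Lambda-2n)$.*

Here $\Lambda$ lies between $n-1$ and $n$ times $\ln(T^*/(\alpha n))$. The last theorem identifies the topologies on which the loss can vanish.

**Theorem 4.** *Let $G$ be a topology, and consider uncoded schedules.*

*(a) If every bottleneck cut leaves out exactly one compute node, some schedule with finitely many steps has loss zero.*

*(b) Otherwise, there is a constant $C=C(G)\ge2$ such that every $s$-step schedule has loss at least $C^{-s}/2$.*

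*Which case holds can be decided in polynomial time.*

The two-box example of [1] falls under (b). Every $d$-regular, $d$-edge-connected, switch-free topology with equal link bandwidths falls under (a). Indeed, at least $d$ links leave every cut, and exactly $d$ leave a cut of size $N-1$.

## 5 Algorithm Design

> **NestColl Problem Definition**
>
> **Input:** An Eulerian topology $G$ and integers $q\ge0$, $P\ge1$.
>
> **Output:** An allgather schedule with $q+P+n-1$ steps and loss at most $\rho^q(n-1)/P$.

This section describes the stages and states the lemmas they need. Appendix C contains the proofs.

From now on, we choose units so that each shard has size $1$ and $T^*=1$. Bandwidths are then positive rationals with $B^+(S)\ge|S\cap V_c|$ for all cuts. Equality holds exactly at the bottleneck cuts.

### 5.1 Algorithm Overview

1. Compute an optimal tree packing with ForestColl.
2. Express its load as a convex combination of the loads of nested forests. Divide every shard among the forests in these proportions.
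3. Set $\tau_t=\rho^{t-1}/n$ for $t\le q$. Give each of the next $P+n-1$ steps length $\rho^q/P$.
4. For each forest, solve a linear program that assigns its transfers to these steps.

### 5.2 Switch Node Removal

We view routes as the arcs of a multigraph on $V_c$. For any weighting $y$ of links or arcs, $y^+(A)$ and $y^-(A)$ denote the weight leaving and entering $A$.

**Lemma 5.** *Let $c\ge0$ be rational link capacities and let $x>0$ be rational. Suppose that $c^+(v)=c^-(v)$ at every switch, $c^+(v)\le c^-(v)+x$ at every compute node, and $c^+(S)\ge x|S\cap V_c|$ for every cut. Then there are rational weights $h\ge0$ on routes such that:*

*(a) $\sum_{f\ni e}h_f\le c_e$ for every link $e$;*

*(b) $h^+(v)-h^-(v)=c^+(v)-c^-(v)$ for every $v\in V_c$;*

*(c) $h^+(A)\ge x|A|$ for every $A\subsetneq V_c$.*

The case $c=b$, $x=1$ is ForestColl's switch removal. We need the extra generality only for Theorem 4.

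A *tree* always means an out-tree spanning $V_c$ whose arcs are routes. A *packing* is a finite weighted family of trees with total weight $1$ at each root. Its *load* $\ell_f$ is the total weight of the trees containing $f$. Lemma 5 and Edmonds' theorem give a packing with $\sum_{f\ni e}\ell_f\le b_e$ on every link. It therefore suffices to send at most $\ell_f\tau_t$ data over each arc $f$ in step $t$.

### 5.3 Nested Forest Construction

A *forest* $F=(T_r)_{r\in V_c}$ has one tree $T_r$ rooted at each compute node $r$. Its load $z_F(f)$ is the number of its trees containing $f$. The tree rooted at the head of $f$ cannot contain $f$, so $z_F(f)\le n$.

For $f\in T_r$, let $T_r[f]$ consist of $f$ and all arcs of $T_r$ below its head. The forest is *nested* if

$$T_r[f]\subseteq T_u\qquad\text{whenever } f\in T_r \text{ has tail } u.$$

**Lemma 6.** *The load of every packing is a convex combination of the loads of nested forests.*

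The reason is that each extreme load vector comes from trees that are all cheapest under one cost function. An exchange argument shows that such trees are nested.

### 5.4 Steps Without Idle Time

**Lemma 7.** *Let $F$ be nested. Let $\tau_1,\dots,\tau_q\ge0$ be rational, put $R_t=1-\sum_{j\le t}\tau_j$, and suppose that $(n-1)\tau_t\le R_t$ for $1\le t\le q$. Then there are $q$ steps of transfers with the following properties. Each chunk of shard $r$ uses only arcs of $T_r$, each at most once. Each sender holds its chunk before the step. Each arc $f$ carries exactly $z_F(f)\tau_t$ data in step $t$.*

The proof begins with an impossible timetable in which a chunk traverses its whole tree in a single step. It then repairs one arc at a time. Each relayed chunk on that arc trades time slots with a later chunk of the sender's own shard. Nesting allows the trade to continue through the subtree below the arc, so earlier repairs remain valid.

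The step lengths of §5.1 give $R_t=\rho^t=(n-1)\tau_t$ for $t\le q$. Only a $\rho^q$ fraction of the work is left for the final pipeline.

### 5.5 Exactly Optimal Schedules

Transfers out of a root can always be moved earlier, and transfers into a leaf can always be moved later. Under the hypothesis of Theorem 4(a), we construct a packing in which each arc has either spare capacity or traffic of both kinds. Root traffic then fills the idle time at the start of a pipeline, and leaf traffic fills it at the end. The number of steps depends on the bandwidths and may be large.

### 5.6 Other Collective Operations

**Reduce-Scatter:** Reversing all links of an Eulerian topology preserves its cut values. Our schedules send each chunk along a tree. Running the schedule for the reversed topology backward in time therefore aggregates each chunk at its root. So Theorems 1 and 4(a) also hold for reduce-scatter.

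**Unequal Shards:** Let the shards have positive rational sizes $m_r$ with sum $M$, and put $\kappa=\max_{u\ne v}(M-m_v)/m_u$. Trees attain the weighted cut bound [3, Theorem 3.1]. Relative to that bound, a schedule with $q+P+n-1$ steps and loss at most $(1-1/\kappa)^q(n-1)/P$ exists. The changes to the proof are listed after the proof of Theorem 1.

**Allreduce:** For $s\ge2N-3$, reduce-scatter followed by allgather takes $2s$ steps and bandwidth time at most $2(1+8\rho^s)T^*$. Yang [3, Theorem 4.5] considers topologies with symmetric link bandwidths and forwarding-only switches. There, the optimal uncoded allreduce time is $2T^*$ if and only if every compute node lies outside some bottleneck cut. On those topologies, our allreduce converges exponentially to the optimum. Section 6 shows that such convergence is impossible in general.

## 6 Comparison of Guarantees

**Step Counts:** The table evaluates the worst-case bounds for a target loss. The pipelining column uses depth $N-1$, and the last column applies to $G_N$.

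| $N$ | Target loss | Pipelining | NestColl (Theorem 1) | Lower bound (Theorem 2) |
|---|---|---|---|---|
| 16 | 1% | 1,414 | 95 | 26 |
| 16 | 0.1% | 14,014 | 129 | 60 |
| 128 | 1% | 12,726 | 835 | 225 |
| 128 | 0.1% | 126,126 | 1,126 | 516 |

**Unequal Steps Are Necessary:** On $G_N$, inequality (2) of Appendix C with $i=0$ shows that the loss is at least the total length of the last $\lfloor(n-1)/2\rfloor$ steps. Equal steps therefore lose at least $\lfloor(n-1)/2\rfloor/s$.

**The Choice of Trees Matters:** We use the following elementary fact about pipelines.

**Proposition 8.** *Suppose one unit of data must cross $n$ given links of unit bandwidth, each piece crossing them in order and in strictly increasing steps. Then any $s$-step schedule that does so has bandwidth time at least $s/(s-n+1)$.*

Take the complete digraph with unit bandwidths, and let the tree of $v_1$ be a Hamiltonian path. If $|A|\le N-2$, at least $2|A|-|A|$ unused links leave $A$. If $|A|=N-1$, exactly $|A\setminus\{v_1\}|$ do. By Edmonds' theorem, the path extends to an optimal packing with one tree per root. By Proposition 8, every schedule along these trees loses at least $(n-1)/(s-n+1)$. Its runtime is thus at least $T^*+2\sqrt{\alpha(n-1)T^*}$.

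**Broadcast and Allreduce Differ:** On a bidirectional path with unit bandwidths, broadcast from one end and allreduce both have fluid time $1$ for one unit of data. Without coding, each entry of the first node's input must cross all $n$ links in order, alone or within a sum. Proposition 8 then forces a loss of $\Omega(N/s)$.

## 7 Concluding Remarks

On Eulerian fabrics, synchronous allgather schedules can approach ForestColl's cut bound exponentially fast. For $N\ge4$ and $s\ge2N-3$, the best worst-case loss is $\Theta\big(((N-2)/(N-1))^s\big)$, with absolute constants. The bottleneck cuts determine whether an uncoded schedule can remove the loss entirely. We leave open the exact decay rate of an individual topology and the fewest steps needed in Theorem 4(a).

# Appendix

Appendix A collects notation and cited results. Appendix B establishes the running times, and Appendix C proves the remaining statements.

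## A Notations and Cited Results

- $n=N-1$ and $\rho=1-1/n$. Euler's number is written $\mathrm e$.
- $e$ denotes a physical link, and $f,g$ denote arcs, that is, routes.
- $\ell_f$ and $z_F(f)$ are the loads of a packing and of a forest.
- The *depth* of an arc in a tree is its position on the path from the root, between $1$ and $n$.
- For $f\in T_r$ not leaving $r$, the *parent arc* $p_r(f)$ is the arc of $T_r$ entering the tail of $f$.

**Theorem A (Edmonds [11]).** *Let a digraph have integer capacities $h$, and let $k_r\ge0$ be an integer for each node $r$. There are spanning out-trees, $k_r$ of them rooted at $r$, that together use each arc $f$ at most $h_f$ times, if and only if $h^+(A)\ge\sum_{r\in A}k_r$ for every proper node subset $A$.*

The trees and their multiplicities can be found in polynomial time [14]. Scaling gives the same statement for rational capacities and weights.

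**Theorem B (Frank [12], Jackson [13]).** *In an Eulerian directed multigraph, every arc $(w,v)$ can be paired with some arc $(u,w)$ so that replacing the pair by $(u,v)$ preserves the edge-connectivity between all ordered pairs of nodes other than $w$.*

**Theorem C ([15, §6.5]).** *Let a polytope be defined by rational inequalities of polynomial encoding length and have a polynomial-time separation oracle. Any rational point of it can be written as a convex combination of affinely independent vertices in polynomial time.*

## B Time Complexity Analysis

**Initial Packing.** ForestColl [1] computes $T^*$ and the total weight $h$ between each ordered pair of compute nodes in polynomial time. A multicommodity flow through the switches, followed by path decomposition, realizes these totals with polynomially many routes. Theorem A gives a packing on those routes.

**Nested Forests.** Let $Q$ be the convex hull of the forest loads on these routes. Then

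$$Q=\{y\ge0:\ y^-(v)=n\ \text{ for } v\in V_c,\quad y^+(A)\ge|A|\ \text{ for } A\subsetneq V_c\}.$$

Indeed, forest loads satisfy these constraints. Conversely, by Theorem A, a rational solution $y$ dominates the load of a packing. Both vectors have total $Nn$, so they are equal. The load of a packing lies in $Q$, as shown in the proof of Lemma 6.

To separate the cut constraints, add a source with a unit arc to every node. The source side $A$ then has capacity $y^+(A)+N-|A|$, so $N$ minimum-cut computations suffice. Theorem C decomposes $\ell$ into vertices of $Q$. Each vertex is integral, and Theorem A recovers a forest with that load. The proof of Lemma 6 shows that every such forest is nested.

**Timing.** The proof of Lemma 7 may use exponentially many chunks, but we need it only to certify that a small linear program is feasible. Fix a forest $F$ and the step lengths of §5.1, and let $s=q+P+n-1$. For $f\in T_r$, let $X(r,f,t)$ be the fraction of shard $r$ sent over $f$ by the end of step $t$. Require

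$$0=X(r,f,0)\le X(r,f,1)\le\dots\le X(r,f,s)=1,$$

$$X(r,f,t)\le X(r,p_r(f),t-1)\quad\text{if $f$ does not leave $r$},$$

$$\sum_{r:\,f\in T_r}\big(X(r,f,t)-X(r,f,t-1)\big)\le z_F(f)\,\tau_t .$$

The schedule for $F$ in the proof of Theorem 1 satisfies these constraints. Conversely, any solution gives a schedule. Identify the part of shard $r$ assigned to $F$ with $[0,1)$, and send the interval $[X(r,f,t-1),X(r,f,t))$ over $f$ in step $t$. The program has $O(N^2s)$ variables and constraints, with coefficients of polynomial length.

**Testing Exactness.** For distinct compute nodes $u,v,v'$, minimize $B^+(S)+|V_c\setminus S|$ over the sets $S$ containing $u$ and neither $v$ nor $v'$. This is one minimum-cut computation with an added source. Case (b) of Theorem 4 holds exactly when one of these $O(N^3)$ minima equals $N$.

## C Proofs

### Proof of Lemma 5

Scale $c$ and $x$ to integers, and regard capacities as parallel arcs. Add a node $\sigma$. For each $v\in V_c$, add $x$ arcs from $\sigma$ to $v$ and $c^-(v)+x-c^+(v)\ge0$ arcs from $v$ to $\sigma$. All original nodes are now balanced, and hence so is $\sigma$.

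Let $S$ be a set of original nodes that misses some compute node. The capacity leaving $S\cup\{\sigma\}$ is $c^+(S)+x|V_c\setminus S|\ge Nx$. So the connectivity from $\sigma$ to each compute node is at least $Nx$.

Apply Theorem B until all switches are isolated, deleting loops as they arise. The arcs at $\sigma$ are untouched. The other surviving arcs represent arc-disjoint walks through switches. Shorten each walk to a route, and let $h$ count these routes. This gives (a).

Splitting and loop deletion preserve out-degree minus in-degree at every node, which gives (b). The preserved connectivity gives $h^+(A)+x(N-|A|)\ge Nx$, which is (c). ∎

### Proof of Lemma 6

Let $Q$ be the convex hull of the forest loads. Given a packing, choose one tree per root independently, using the weights as probabilities. The expected load of this random forest is $\ell$, so $\ell\in Q$. It remains to show that a forest $F$ is nested whenever $z_F$ is a vertex of $Q$.

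Choose arc costs for which $z_F$ is the unique cheapest point of $Q$. Then each $T_r$ is the unique cheapest tree rooted at $r$. Otherwise, replacing it would give another point of $Q$ of no greater cost.

Let $f\in T_r$ have tail $u\ne r$, since the case $u=r$ is trivial. Let $D$ be the set of heads of the arcs in $T_r[f]$. Neither $u$ nor $r$ is in $D$. Exchange the arcs with heads in $D$ between $T_u$ and $T_r$, obtaining $T_u'$ and $T_r'$. Every non-root node still has exactly one entering arc. We check that following these arcs backward leads to the root.

- In $T_u'$, a node of $D$ follows $T_r[f]$ back to $u$. A node outside $D$ follows $T_u$ until it reaches $u$ or $D$.
- In $T_r'$, a node outside $D$ follows $T_r$ back to $r$. It never meets $D$, because $D$ is closed under taking descendants in $T_r$. A node of $D$ follows $T_u$ until it leaves $D$, which must happen because $u\notin D$.

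So $T_u'$ and $T_r'$ are trees rooted at $u$ and $r$. Their total cost equals that of $T_u$ and $T_r$, so both are cheapest. By uniqueness, $T_u=T_u'\supseteq T_r[f]$. ∎

### Proof of Lemma 7

We consider only arcs with $z_F(f)\ge1$. Choose a positive integer $K$ such that every $K\tau_t$ is an integer, and divide each shard into $K$ equal *atoms*. For an atom $a$ of shard $r$, write $T_a=T_r$ and $p_a=p_r$.

An atom $a$ with $f\in T_a$ is *local* on $f$ if its root is the tail of $f$, and *relayed* otherwise. By nesting, $f$ belongs to the tree of its tail. It therefore has $K$ local atoms and $(z_F(f)-1)K$ relayed atoms.

A *timetable* assigns a time $\theta(a,f)\in\{1,\dots,q,\infty\}$ to each pair with $f\in T_a$. It is *full* if, for every $f$ and $t\le q$, exactly $z_F(f)K\tau_t$ atoms have time $t$ on $f$. We maintain a full timetable and mark each arc as pending or settled, with the following invariants. Here $\infty+1=\infty$.

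- If $f$ is *pending*, every relayed atom satisfies $\theta(a,p_a(f))\le\theta(a,f)$. Also, exactly $K\tau_t$ local atoms have time $t$ on $f$, for each $t\le q$.
- If $f$ is *settled*, every relayed atom satisfies $\theta(a,p_a(f))+1\le\theta(a,f)$.

Initially, for each $t\le q$, give $K\tau_t$ atoms of each shard time $t$ on all arcs of their tree. Give the remaining $KR_q$ atoms time $\infty$. This timetable is full, and all arcs are pending.

**The exchange.** Let $a$ be local on $f$ and let $a'$ be relayed on $f$. Put $Y=T_{a'}[f]$. Nesting gives $Y\subseteq T_a$. On every $g\in Y$, give $a$ the smaller and $a'$ the larger of the times $\theta(a,g)$ and $\theta(a',g)$.

This only permutes the times on each arc, so the timetable stays full. We claim that it also preserves the invariant of every arc $g\ne f$.

Suppose first that $g\in Y\setminus\{f\}$. Both atoms are relayed on $g$, and they have the same parent arc, which lies in $Y$. Both satisfy an inequality "parent time $+\,\eta\le$ time on $g$" with the same $\eta\in\{0,1\}$. Taking minima on both sides preserves this inequality, and so does taking maxima. The local atoms on $g$ are unaffected.

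Suppose next that $g\notin Y$. No time on $g$ changes. The times of $a$ only decrease, so any inequality for $a$ on $g$ remains true. If $a'$ is relayed on $g$, its parent arc is outside $Y$, since otherwise $g$ would be in $Y$. Its inequality is therefore unchanged. This proves the claim.

The exchange also leaves the parent time of every relayed atom on $f$ unchanged, because $p_{a'}(f)\notin Y$.

**Settling an arc.** Let $f$ be pending and put $z=z_F(f)$. We process $t=q,q-1,\dots,1$. In round $t$, we move each relayed atom with time $t$ on $f$ to a later time.

The rounds before round $t$ have only permuted times greater than $t$ on $f$. So there are still $(z-1)K\tau_t$ relayed atoms with time $t$, and $KR_t$ local atoms with time greater than $t$. By hypothesis,

$$(z-1)K\tau_t\le(n-1)K\tau_t\le KR_t.\tag{1}$$

We can therefore pair these relayed atoms with distinct local atoms of later time, and apply the exchange to each pair.

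After all rounds, every finite time of a relayed atom on $f$ has strictly increased, while its parent time is unchanged. So $f$ can be marked settled, and all other invariants still hold.

Settle all arcs in this way. Then send $a$ over $f$ in step $\theta(a,f)$ whenever that time is finite. The settled invariant ensures that the sender already holds $a$, and fullness gives the stated loads. ∎

### Proof of Theorem 1

Take the packing of §5.2. By Lemma 6, write its load as $\ell=\sum_i\mu_iz_{F_i}$, with nested forests $F_i$ and weights $\mu_i>0$ summing to $1$.

Fix one of these forests $F$, and first let it carry whole shards. Apply Lemma 7 with $\tau_t=\rho^{t-1}/n$, for which $R_t=\rho^t=(n-1)\tau_t$. After $q$ steps, exactly $z_F(f)\rho^q$ data remains to be sent over each arc $f$.

Divide every chunk into $P$ equal parts. If a chunk has not yet crossed an arc of depth $d$ in its tree, send its $j$-th part over that arc in step $q+j+d-1$. If there is a parent arc, the part crossed it either during the first $q$ steps or in the preceding step. The transfer is therefore valid.

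This phase takes at most $P+n-1$ steps. In each, a chunk contributes at most one part to an arc, so $f$ carries at most $z_F(f)\rho^q/P$. With the step lengths of §5.1, arc $f$ thus carries at most $z_F(f)\tau_t$ in every step.

Now give $F_i$ a fraction $\mu_i$ of each shard, and run the scaled schedules together. Arc $f$ carries at most $\ell_f\tau_t$ in step $t$, so all link constraints hold. The bandwidth time is

$$1-\rho^q+(P+n-1)\frac{\rho^q}{P}=1+\rho^q\,\frac{n-1}{P}.$$

For $s\ge2n-1$, take $P=n$ and $q=s-2n+1$. The loss is $\rho^{q+1}=\rho^{s-2(n-1)}$. Since $\rho^{-(n-1)}=(1+\frac1{n-1})^{n-1}<\mathrm e$ and $\mathrm e^2<8$, this is less than $8\rho^s$. Appendix B gives the running time. ∎

**Unequal shards.** For the claim in §5.6, scale time so that the weighted cut bound is $1$, and define $z_F(f)=\sum_{r:f\in T_r}m_r$. The proof of Lemma 6 is unchanged because every $m_r$ is positive.

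In Lemma 7, divide shard $r$ into $Km_r$ atoms, choosing $K$ so that all $Km_r$ and $Km_r\tau_t$ are integers. An arc from $u$ to $v$ has $Km_u$ local atoms and at most $K(M-m_u-m_v)\le(\kappa-1)Km_u$ relayed atoms. The pairing in (1) therefore exists whenever $(\kappa-1)\tau_t\le R_t$. Take $\tau_t=(1-1/\kappa)^{t-1}/\kappa$ for $t\le q$, and finish with the same pipeline.

### Proof of Theorem 2

Use unit shards. Sending each shard outward along the path puts load $i$ on $(v_i,v_{i+1})$ and load $N-i$ on the reverse link. These loads fit the bandwidths, and the cut $\{v_1,\dots,v_n\}$ has outgoing bandwidth $n$. So $T^*=1$.

Consider a schedule of bandwidth time $1+\varepsilon$. The last link forces $\varepsilon\ge0$. Let $W_i$ be the total length of the last $i$ steps. We prepend empty steps as needed, so $W_0=0$ and $W_i=1+\varepsilon$ for $i\ge s$. We claim that

$$W_{i+k}\le\varepsilon+\frac{n}{n-k}\,W_i\qquad\text{for integers } i\ge0,\ \ 0\le k<n/2.\tag{2}$$

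The case $k=0$ is trivial. Otherwise, put $a=n-k$ and $t=s-i-k$. Since $a\ge N/2$, the link $(v_a,v_{a+1})$ has bandwidth $a$. Data that first crosses this link after step $t$ cannot cross $(v_n,v_N)$ until after step $t+k$. The first $a$ shards must all reach $v_N$, so

$$a\le a(1+\varepsilon-W_{i+k})+nW_i,$$

which is (2).

The same inequality holds with coding. Fix the shards of $v_{a+1},\dots,v_N$. By induction on the step, the messages on $(v_a,v_{a+1})$ through step $t$ determine everything that $v_{a+j}$ receives through step $t+j-1$. In particular, they determine what $v_N$ receives through step $t+k$. Together with the later messages on $(v_n,v_N)$, they must determine the first $a$ shards. Counting bits gives the displayed inequality.

We now iterate (2) with decreasing jumps. Put $J_4=0$ and $J_j=J_{j-1}+\lfloor2n/j\rfloor$ for $5\le j\le n+4$. Each jump $k=\lfloor 2n/j\rfloor$ is less than $n/2$ and satisfies $n/(n-k)\le j/(j-2)$. Induction gives

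$$W_{J_j}\le\varepsilon\,\frac{(j-1)(j-4)}4\qquad(4\le j\le n+4),\tag{3}$$

because $1+\frac{j}{j-2}\cdot\frac{(j-2)(j-5)}4=\frac{(j-1)(j-4)}4$. Also,

$$J_j\ge\sum_{l=5}^j\Big(\frac{2n}l-1\Big)\ge2n\ln\frac{j+1}5-n.$$

Since $\rho\le\mathrm e^{-1/n}$, it follows that

$$\rho^{-J_j}\ge\frac{(j+1)^2}{25\mathrm e}\qquad(4\le j\le n+4).\tag{4}$$

Put $J=J_{n+4}$. If $s\le J$, choose $j$ with $J_{j-1}<s\le J_j$. By (3) and (4),

$$1\le W_{J_j}\le\frac{\varepsilon j^2}4\le\frac{25\mathrm e}4\,\varepsilon\rho^{-J_{j-1}}\le\frac{25\mathrm e}4\,\varepsilon\rho^{-s}.$$

If $s>J$, rewrite the case $k=1$ of (2), which is allowed because $n\ge3$, as

$$W_{i+1}+(n-1)\varepsilon\le\rho^{-1}\big(W_i+(n-1)\varepsilon\big).$$

Iterating from $J$ to $s$, and again using (3) and (4),

$$1\le W_s\le\rho^{J-s}\varepsilon\Big(\frac{n(n+3)}4+n-1\Big)\le\rho^{J-s}\varepsilon\,\frac{(n+5)^2}4\le\frac{25\mathrm e}4\,\varepsilon\rho^{-s}.$$

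In both cases $\varepsilon\ge\rho^s/17$, since $25\mathrm e/4<17$. ∎

### Proof of Corollary 3

We return to the original units, in which $\rho^\Lambda T^*=\alpha n$. Apply Theorem 1 with $P=n$ and $q=\lceil\Lambda\rceil$. It uses at most $\Lambda+2n$ steps and bandwidth time at most $T^*+\alpha n$. This gives the upper bound.

By Theorem 2, the runtime of an $s$-step schedule on $G_N$ exceeds $T^*$ by at least $\alpha(s+n\rho^{s-\Lambda}/17)$. If $s\ge\Lambda$, we are done. Otherwise, put $y=\Lambda-s>0$. Then

$$s+\frac{n\rho^{-y}}{17}\ge\Lambda-y+n\,\mathrm e^{\,y/n-\ln17}\ge\Lambda+n(1-\ln17)\ge\Lambda-2n.\qquad∎$$

### Proof of Theorem 4

**Part (a).** Call a compute node *critical* if it lies outside some bottleneck cut. Call rational route weights $h\ge0$ *admissible* if they fit the link bandwidths, have $h^+(v)=h^-(v)$ at every compute node, and have $h^+(A)\ge|A|$ for every $A\subsetneq V_c$.

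Admissible weights exist by Lemma 5. They are closed under averaging, and there are finitely many routes. So we can fix an admissible $h$ whose support $H$ contains the support of every admissible weighting. The multigraph $H$ is strongly connected.

*Routes through bottleneck cuts.* Let $S$ be a bottleneck cut that leaves out $v$, so that $B^+(S)=n$. Every route ending at $v$ leaves $S$, and $h^-(v)=h^+(V_c\setminus\{v\})\ge n$. Consequently:

> ($\dagger$) We have $h^-(v)=n$. Each arc of $H$ entering $v$ uses exactly one link leaving $S$, and no other arc of $H$ uses any such link.

*Two special trees.* Let $f\in H$ go from $u$ to a critical node $v$. Take any tree of $H$ rooted at $u$, and replace its arc entering $v$ by $f$. This gives a tree $A_f$ in which $f$ leaves the root.

There is also a tree $Z_f$ in which $f$ enters a leaf. Suppose that $H-v$ had two strong components $C_1,C_2$ with no entering arcs in $H-v$. In $H$, all arcs entering them would come from $v$. Then

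$$n=h^-(v)=h^+(v)\ge h^-(C_1)+h^-(C_2)\ge2N-|C_1|-|C_2|>n,$$

a contradiction. So $H-v$ has only one such component, and hence has a spanning out-tree. Attaching $v$ by $f$ gives $Z_f$.

*A packing containing these trees.* List all the trees $A_f$ and $Z_f$ as separate entries. Add further trees of $H$ until every root has the same number $k$ of entries. For $f\in H$, let $w_f$ be the number of entries containing $f$, plus $1$ if the head of $f$ is not critical. Set $w_f=0$ outside $H$. For a rational $\delta>0$, put

$$c_e=b_e-\delta\sum_{f\ni e}w_f,\qquad x=1-k\delta.$$

By ($\dagger$), every bottleneck cut has $c^+(S)=n-\delta nk=nx$. Switches are balanced under $c$. All the remaining hypotheses of Lemma 5 hold strictly at $\delta=0$, so they hold for small $\delta>0$. Fix such a $\delta$, and let $h'$ be the weights supplied by the lemma.

The weighting $h'+\delta w$ fits the bandwidths by Lemma 5(a) and is balanced by Lemma 5(b). Its weight leaving any $A\subsetneq V_c$ is at least $x|A|+\delta k|A|=|A|$. It is therefore admissible, and so it is supported in $H$.

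By Theorem A, pack trees of total weight $x$ per root into $h'$. Add the listed trees with weight $\delta$ each. This is a packing, with some load $\ell$. For $f\in H$, put $y_f=\ell_f$ if the head of $f$ is critical, and $y_f=\ell_f+\delta$ otherwise. Then $y\le h'+\delta w$, so $y$ fits the bandwidths.

*The schedule.* Let $s=P+n-1$, with $P$ large enough that

$$\frac{y_f}{s}\ge\frac{y_f-\delta}{P}\qquad\text{for all } f\in H.$$

Give each step length $1/s$, and allow arc $f$ to carry $y_f/s$ per step. Divide the data of each tree into $P$ equal chunks. Tentatively send chunk $j$ over an arc of depth $d$ in step $j+d-1$. An arc with a noncritical head carries at most $(y_f-\delta)/P$ per step, which is within its allowance.

On an arc $f$ with a critical head, remove the traffic of the entries $A_f$ and $Z_f$. The other traffic uses at most $(y_f-2\delta)/P$ per step. This leaves at least $\delta/P$ free in every step, and exactly $2\delta$ free in total. Fill the earliest $\delta$ of free capacity with the data of $A_f$, and the latest $\delta$ with the data of $Z_f$. Keep each in chunk order, subdividing chunks where necessary.

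Chunk $j$ of $A_f$ now crosses $f$ by step $j$, which is no later than before. The last $i$ chunks of $Z_f$ cross $f$ within the last $i$ steps. Its chunk $j$ therefore crosses no earlier than step $s-P+j=j+n-1$, and hence no earlier than before.

We have only advanced transfers out of roots and delayed transfers into leaves. The schedule is therefore valid, and its bandwidth time is $1$.

**Part (b).** Let a bottleneck cut $S$ leave out distinct compute nodes $v$ and $v'$. Put $a=|S\cap V_c|=B^+(S)$. Consider a schedule of bandwidth time $1+\varepsilon$, and let $W_i$ be the total length of its last $i$ steps.

We count the $a$ units of data that start in $S$. Each such chunk leaves $S$ at least once, and at most $a(1+\varepsilon)$ data leaves $S$ in total. So the chunks that leave at least twice have total size at most $a\varepsilon$.

Fix $0\le i<s$ and put $t=s-i$. Suppose both $v$ and $v'$ hold a chunk after step $t$. Either it left $S$ before step $t$, or both nodes received it from inside $S$ in step $t$, in which case it left twice. Every other chunk must still enter $v$ or $v'$ during the last $i$ steps. Hence

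$$a\le a(1+\varepsilon-W_{i+1})+a\varepsilon+\big(B^-(v)+B^-(v')\big)W_i.$$

Put $C=(B^-(v)+B^-(v'))/a$, which is at least $2n/a\ge2$. Then $W_{i+1}\le2\varepsilon+CW_i$. Starting from $W_0=0$, we get $1\le W_s\le2\varepsilon C^s$.

Appendix B gives the polynomial-time test. ∎

### Proof of Proposition 8

Necessarily $s\ge n$. Choose a set $I$ of $n-1$ steps $i_1<\dots<i_{n-1}$, and put $i_0=0$ and $i_n=s+1$. Suppose a piece crosses the links in steps $t_1<\dots<t_n$. For the least $j$ with $t_j<i_j$, we have $i_{j-1}<t_j<i_j$.

So every piece crosses some link $j$ strictly between steps $i_{j-1}$ and $i_j$. These link–step pairs have total capacity $\sum_{t\notin I}\tau_t$, which must therefore be at least $1$. Averaging over all choices of $I$ gives $\frac{s-n+1}{s}\sum_t\tau_t\ge1$. ∎
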